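# THREE-SLICE TENSORS WITH A SMALL COMMUTATOR ARE UNIFORMLY CLOSE TO A CANONICAL DECOMPOSITION WITH BOUNDED FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $R\times R\times 3$ tensor with slices $I,A,B$ can have rank $R$ only if $AB=BA$. We prove a converse that is stable under noise and uniform in $R$. Let $A,B$ be arbitrary complex matrices of spectral norm at most 1. For every $\varepsilon>0$ there are $\delta>0$ and $\kappa$, independent of $R$, such that $\|AB-BA\|_F\le\delta\sqrt R$ implies that the tensor is within $\varepsilon\sqrt R$ of a sum of $R$ rank-1 terms whose first two factor matrices have condition number at most $\kappa$. For sufficiently large $R$ the same holds over the reals, and over either field a randomized algorithm finds the terms with a number of matrix operations that depends only on $\varepsilon$. This answers Rosenthal's question on almost commuting matrices when closeness is understood in measure; the Frobenius-norm version is not settled. The constants come from a compactness argument and are not explicit. We show that constants valid for all $R$ cannot be polynomial in $\varepsilon$, and that the result is false for four slices.

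**Key words.** canonical decomposition, simultaneous diagonalization, almost commuting matrices, Strassen's equations, diverging components

**AMS subject classifications.** 15A69, 15A27, 46L10

## 1. Introduction.

Algebraic methods for decomposing a tensor into rank-1 terms rest on a link with eigenvalue problems. Let an $R\times R\times K$ tensor have slices $V_1,\dots,V_K$, with $V_1$ nonsingular. It has rank $R$ exactly when the matrices $V_kV_1^{-1}$ have a common basis of eigenvectors. De Lathauwer, De Moor, and Vandewalle [11] made this simultaneous eigenvalue decomposition (EVD) the basis of a numerical method and analyzed its sensitivity to first order.

Measured data never satisfy the model exactly. The obvious test of consistency is whether the matrices $V_kV_1^{-1}$ nearly commute. Does a tensor that passes this test admit a good fit by $R$ terms? And can the fit be achieved without huge terms that nearly cancel?

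*Example 1.* Take the slices $I$, $A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, and $B=0$. The commutator vanishes, but the rank is 3. Changing $a_{22}$ to $t\ne0$ gives a rank-2 tensor at distance $|t|$, whose terms have size of order $1/|t|$. Some dependence of the conditioning on the accuracy is therefore unavoidable.

For three complex slices of a fixed size, both questions are answered by compactness and the Motzkin–Taussky theorem [23], which says that every commuting pair is a limit of simultaneously diagonalizable pairs. That argument gives no control as $R$ grows. Our purpose is to remove the dependence on $R$.

Section 2 reviews earlier work and states the results. Section 3 shows that a small commutator is necessary for a good fit. Section 4 introduces a limit algebra in which small errors disappear. The simultaneous EVD is constructed in that algebra in section 5, and section 6 converts it into canonical components. Section 7 determines several limits of the result.

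The contributions are the following. They concern slices $I,A,B$ with $\|A\|,\|B\|\le1$, and over the reals they require $R$ to be large.

- The normalized commutator is small if and only if the normalized distance to the tensors of rank at most $R$ is small, uniformly in $R$.
- At a prescribed accuracy, the sizes of the terms and the conditioning of the first two factors can be bounded independently of $R$.
- For large $R$, such a fit can be computed with a bounded number of matrix operations. Nothing is assumed about eigenvalue gaps or about the conditioning of an underlying decomposition.
- Three is the largest number of slices for which the first statement holds over $\mathbb C$.

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Tensors are written as calligraphic letters or as lists of slices. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{cond}S=\|S\|\|S^{-1}\|$, and $[A,B]=AB-BA$. A *contraction* is a matrix of spectral norm at most 1.

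## 2. The canonical decomposition and almost commuting matrices.

**Definition 2.1.** An *$R$-term decomposition* of $\hat{\mathcal T}\in\mathbb F^{R\times R\times K}$ is an expression
$$\hat{\mathcal T}=\sum_{r=1}^R U^{(1)}_r\circ U^{(2)}_r\circ U^{(3)}_r. \tag{2.1}$$
The matrices $U^{(n)}$ with columns $U^{(n)}_r$ are its *factors*. Equivalently, the $k$th slice is $U^{(1)}\Lambda_kU^{(2)T}$, where the diagonal matrix $\Lambda_k$ holds row $k$ of $U^{(3)}$. The decomposition is *canonical* if no shorter one exists, as is the case when a slice is nonsingular.

Fitting (2.1) can be ill posed, with terms that diverge as the error approaches its infimum [12]. Known robustness guarantees, such as those of [5, 14], depend on the conditioning of the factors or on the separation of eigenvalues. Methods based on a single pencil can be unstable [4].

For one complex matrix, corresponding to two slices, a small perturbation makes the eigenvector condition number polynomial in the size and the inverse accuracy. This is the solution of Davies' conjecture in [2]. Commutativity of slices has also been used to bound the order of degenerations [15]. Those bounds depend on the size.

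The commutator is the basis of Strassen's lower bound on rank [27]. Rosenthal [26] asked whether almost commuting matrices are close to commuting ones in the norm $\|\cdot\|_F/\sqrt R$, uniformly in $R$. The answer is positive if one of the two contractions is normal; see [16, 20], and [3] for recent estimates. Ioana [20] gave a negative answer when commutation with the adjoint is also required, and pointed out that the general nonnormal case is open. In the spectral norm the answer is negative [9].

In the rank metric, Elek and Grabowski [13] obtained a positive answer for unitary and self-adjoint matrices. Simultaneous triangular forms exist for commuting elements of finite von Neumann algebras [7]. Our problem requires diagonal forms of arbitrary nonnormal matrices.

**Theorem 2.2.** *For every $0<\varepsilon<1$ there are $\delta>0$, $\kappa$, and $R_0$ with the following property. Let $R\ge R_0$, and let $A,B\in\mathbb F^{R\times R}$ be contractions with*
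$$\|[A,B]\|_F\le\delta\sqrt R. \tag{2.2}$$
*Then there is an $R$-term decomposition (2.1) over $\mathbb F$ such that*
$$\|(I,A,B)-\hat{\mathcal T}\|_F\le\varepsilon\sqrt R,\qquad \operatorname{cond}U^{(1)}\le\kappa,\qquad \operatorname{cond}U^{(2)}\le\kappa,$$
*and every term has Frobenius norm at most $\kappa$.*

*With probability at least $0.99$, Algorithm 1 finds such a decomposition using at most $\kappa$ matrix operations: linear combinations, products, and singular value decompositions, all in exact arithmetic. For $\mathbb F=\mathbb C$, the existence statement holds for every $R\ge1$.*

The matrix form of the result is Rosenthal's statement with convergence in measure in the conclusion.

**Theorem 2.3.** *For every $0<\eta<1$ there are $\delta>0$, $\kappa$, and $R_0$ such that the following holds for $R\ge R_0$. If contractions $A,B\in\mathbb F^{R\times R}$ satisfy (2.2), then there are $X,Y$, diagonalized over $\mathbb F$ by a common matrix of condition number at most $\kappa$, such that*
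$$\|(A-X)v\|\le\eta\|v\|,\qquad \|(B-Y)v\|\le\eta\|v\|$$
*for all $v$ in a subspace of codimension at most $\eta R$. For $\mathbb F=\mathbb C$ one may take $R_0=1$.*

General slices are covered when $V_1$ is nonsingular and $V_2V_1^{-1}$, $V_3V_1^{-1}$ are contractions. One applies Theorem 2.2 to these quotients and multiplies by $V_1$. The error bound is then multiplied by $\|V_1\|$, and the bound for $\operatorname{cond}U^{(2)}$ by $\operatorname{cond}V_1$.

---

**Algorithm 1.** Input: $A,B,\varepsilon$.

1. Put $\eta=\varepsilon^2/25$, $d=\lfloor14/\eta\rfloor+1$, $k=d^2$, and $q=dk$. Identify a $q\times q$ matrix $N$ with the $R\times R$ matrix $(N\otimes I_{\lfloor R/q\rfloor})\oplus0$. Put
$$D_1=\operatorname{diag}(1,\dots,d)\otimes I_k,\qquad D_2=I_d\otimes\operatorname{diag}(1,\dots,k).$$
2. Draw a real symmetric $G$ with independent $N(0,1/R)$ entries on and above the diagonal.
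3. Fix an enumeration $f_1,f_2,\dots$ of the noncommutative polynomials in $A,A^*,B,B^*,G$ and the $q^2$ matrix units. The coefficients lie in $\mathbb Q$ if $\mathbb F=\mathbb R$, and in $\mathbb Q(i)$ otherwise.
4. For $\ell=1,2,\dots$ and $j\le\ell$, evaluate $f_j$ and move each singular value to the nearest point of $[1/\ell,\ell]$. Call the result $S$. Stop when
$$\Delta=\begin{pmatrix}A-SD_1S^{-1}\\ B-SD_2S^{-1}\end{pmatrix}$$
has at most $\eta R$ singular values greater than $\eta$.
5. Let $P$ project orthogonally onto the right singular vectors of $\Delta$ with singular values at most $\eta$. Put $P'=P+(I-P)/(k\ell^2)$. Return
$$U^{(1)}=S,\qquad U^{(2)T}=S^{-1}P',\qquad U^{(3)}_r=\big(1,(D_1)_{rr},(D_2)_{rr}\big)^T.$$

---

The algorithm establishes a complexity bound for fixed accuracy. It is not proposed as a practical method.

## 3. The commutator as a lower bound.

The easy direction is a quantitative form of Strassen's argument [27].

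**Proposition 3.1.** *If $A,B$ are $R\times R$ contractions and $\hat{\mathcal T}$ has rank at most $R$, then*
$$\|[A,B]\|_F\le12\,\|(I,A,B)-\hat{\mathcal T}\|_F.$$

*Proof.* The linear map
$$(V_1,V_2,V_3)\longmapsto\begin{pmatrix}0&V_1&-V_2\\-V_1&0&V_3\\V_2&-V_3&0\end{pmatrix}$$
multiplies Frobenius norms by $\sqrt2$. It sends rank-1 tensors to matrices of rank at most 2.

Block elimination reduces the image of $(I,A,B)$ to $J\oplus[A,B]$, where $J$ is orthogonal of order $2R$. The two elimination matrices have off-diagonal blocks of norm at most $\sqrt2$, and hence have norm at most 2. Thus $J\oplus[A,B]$ is within $4\sqrt2\,\|(I,A,B)-\hat{\mathcal T}\|_F$ of a matrix of rank at most $2R$.

By the Eckart–Young theorem, its squared distance from such matrices is $\sum_i\min(\sigma_i,1)^2$, where the $\sigma_i\le2$ are the singular values of $[A,B]$. This sum is at least $\|[A,B]\|_F^2/4$. □

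Consequently, (2.2) holds whenever $(I,A,B)$ is within $\delta\sqrt R/12$ of some rank-$R$ tensor, however ill conditioned its factors may be.

## 4. Linear algebra with a continuous dimension.

Let $\mathfrak N$ be a $\mathrm{II}_1$ factor with normalized trace $\tau$, and let $\mathfrak U$ be its algebra of affiliated operators. For $X\in\mathfrak U$, let $\operatorname{rk}X$ be the trace of its range projection. Call $X$ *$(\alpha,\beta)$-small* if
$$X=N+L,\qquad \|N\|\le\alpha,\qquad \operatorname{rk}L\le\beta.$$
We use three classical facts.

**(F1)** The ring $\mathfrak U$ is von Neumann regular. Call a finitely generated right submodule of $\mathfrak U^p$ a *subspace*. Kernels, images, finite sums, and finite intersections are subspaces, and every subspace has a complement in any larger one. Subspaces have an additive real dimension, which is positive unless the subspace is zero, and $\dim X\mathfrak U=\operatorname{rk}X$. Subspaces of equal dimension are isomorphic. For every $k$, each subspace is a direct sum of $k$ isomorphic subspaces. See [24] and [22, Chap. 8].

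**(F2)** The sets of $(\alpha,\alpha)$-small elements define the *measure topology*. It makes $\mathfrak U$ a topological algebra in which $\mathfrak N$ is dense [25].

**(F3)** For every $A\in\mathfrak U$ and $\beta>0$ there is $A'\in\mathfrak U$ with $\operatorname{rk}(A-A')\le\beta$ that is annihilated by a nonzero complex polynomial. This is von Neumann's theorem that algebraic elements are dense in an irreducible continuous ring [29, 18], applied to $\mathfrak U$, whose center is $\mathbb C$.

By (F1), an element with zero kernel is invertible. Inversion is also continuous in measure. It suffices to check this at 1: if $1+N+L$ is invertible and $\|N\|<1$, its inverse differs from $(1+N)^{-1}$ by an element of rank at most $\operatorname{rk}L$.

Fix $d\ge2$, $k=d^2$, and a unital copy of $M_d(\mathbb C)\otimes M_k(\mathbb C)$ in $\mathfrak N$. Put
$$E=J_d\otimes I_k,\qquad F=I_d\otimes J_k,$$
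where $J_m$ is the nilpotent lower shift of order $m$.

When $\mathbb F=\mathbb R$, we assume that $\mathfrak N$ has a trace-preserving, conjugate-linear, involutive $*$-automorphism $X\mapsto\bar X$ fixing the matrix units. It extends to $\mathfrak U$, and an element is said to be *over $\mathbb F$* if $\bar X=X$. When $\mathbb F=\mathbb C$, every element is over $\mathbb F$.

**Lemma 4.1.** *If a polynomial $M(s)$ with coefficients in $\mathfrak U$ is invertible at one complex number, then it is invertible at all but countably many.*

*Proof.* We may assume that $M(0)=1$ and that the degree is $p\ge1$. Let $C\in M_p(\mathfrak U)$ be the companion matrix of the monic polynomial $\lambda^pM(1/\lambda)$. If $M(1/\lambda)$ is not invertible, then $\ker(C-\lambda)\ne0$. These kernels are independent for distinct $\lambda$, so their dimensions sum to at most $p$. Only countably many can be nonzero. □

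For $H=E$, $m=d$, or for $H=F$, $m=k$, put $\Pi_H=1-HH^*$. This projection has trace $1/m$. Define the block Krylov operator
$$K_H(Z,W)=\sum_{j=0}^{m-1}Z^jW\,\Pi_H(H^*)^j.$$
Its $j$th block column is $Z^j$ applied to the first block column of $W$. Comparing block columns gives
$$ZK_H(Z,W)-K_H(Z,W)H=Z^mW\Pi_H(H^*)^{m-1}. \tag{4.1}$$
Moreover, $K_H(WHW^{-1},W)=W$ when $W$ is invertible.

**Lemma 4.2.** *Suppose that $K_H(Z,W)$ is invertible, and let $T\in\mathfrak U$. For all but countably many $t$, the element $K=K_H(T+tZ,W)$ is invertible and*
$$\operatorname{rk}\big(K^{-1}(T+tZ)K-H\big)\le1/m.$$

*Proof.* By Lemma 4.1, $K_H(Z+sT,W)$ is invertible for all but countably many $s$. Put $s=1/t$ and multiply the $j$th block column by $t^j$ to obtain $K$. The rank bound follows from (4.1). □

**Lemma 4.3.** *For every $A$ over $\mathbb F$ there are $Z,W$ over $\mathbb F$ such that $K_F(Z,W)$ is invertible and $\operatorname{rk}[A,Z]\le1/k$.*

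*Proof.* Choose $A'$ as in (F3), with $\beta=1/(4k)$. Bézout's identity splits $\mathfrak U$ into finitely many $A'$-invariant subspaces, on each of which $N=A'-\lambda$ is nilpotent for some $\lambda\in\mathbb C$.

On such a subspace, choose a complement $\mathcal W_l$ of $\ker N^{l-1}+N\ker N^{l+1}$ in $\ker N^l$. The usual construction of Jordan chains, which needs only complements, shows that the subspace equals
$$\bigoplus_l\ \bigoplus_{a<l}N^a\mathcal W_l,$$
with $N^a$ injective on $\mathcal W_l$ for $a<l$.

Split every $\mathcal W_l$ into $k$ isomorphic parts. This gives a decomposition $\mathfrak U=\mathcal H_0\oplus\dots\oplus\mathcal H_{k-1}$ into $A'$-invariant subspaces, together with isomorphisms $\mathcal H_j\to\mathcal H_{j+1}$ intertwining $A'$. Let $Z_0$ act by these isomorphisms, and by zero on $\mathcal H_{k-1}$. It commutes with $A'$, so $\operatorname{rk}[A,Z_0]\le1/(2k)$.

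Since $\dim\mathcal H_0=1/k$, there is an isomorphism $\Pi_F\mathfrak U\to\mathcal H_0$. Extending it along the chains gives an invertible $W_0$ with $Z_0=W_0FW_0^{-1}$. Thus $K_F(Z_0,W_0)=W_0$, which settles the complex case.

In the real case put
$$Z(s)=\frac{Z_0+\bar Z_0}{2}+s\,\frac{Z_0-\bar Z_0}{2i},$$
and define $W(s)$ in the same way. The polynomial $K_F(Z(s),W(s))$ is invertible at $s=i$, and hence at some real $s$ by Lemma 4.1. The commutator $[A,Z(s)]$ is a linear combination of $[A,Z_0]$ and its conjugate, so its rank is at most $1/k$. □

## 5. Simultaneous EVD in the limit algebra.

We perturb $B$ in a direction that nearly commutes with $A$, and then exchange their roles. This follows Guralnick's proof of the Motzkin–Taussky theorem [17], with commutation up to small rank in place of exact commutation. The idea of closing a Krylov space by changing only its boundary also underlies [13].

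**Theorem 5.1.** *Let $A,B\in\mathfrak U$ be commuting elements over $\mathbb F$, and let $D_1,D_2$ be as in Algorithm 1. There is an invertible $S\in\mathfrak U$ over $\mathbb F$ such that both $A-SD_1S^{-1}$ and $B-SD_2S^{-1}$ are $(1/d,6/d)$-small.*

*Proof.* **First perturbation.** Take $Z,W$ from Lemma 4.3. By Lemma 4.2 and (F2), there is a real $t$ such that $tZ$ is $(1/d,1/d)$-small and $K=K_F(B+tZ,W)$ is invertible. Put
$$A_1=K^{-1}AK,\qquad B_1=K^{-1}(B+tZ)K=F+N.$$
Then $\operatorname{rk}N\le1/k$. Since $[A,B]=0$, we also have $\operatorname{rk}[A_1,B_1]\le1/k$.

**Second perturbation.** Now $K$ is fixed. Since $K_E(E,1)=1$, Lemma 4.2 gives a real $u$ such that $uKEK^{-1}$ is $(1/d,1/d)$-small and
$$Q=K_E(A_2,1),\qquad\text{where }A_2=A_1+uE,$$
is invertible. It also gives
$$\operatorname{rk}(Q^{-1}A_2Q-E)\le1/d. \tag{5.1}$$

We must check that this second change of basis nearly preserves the form of $B_1$. As $[E,F]=0$, the commutator $C=[B_1,A_2]$ equals $[B_1,A_1]+u[N,E]$. Its rank is at most $3/k$. Since $F$ commutes with both $E$ and $E^*$,
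$$B_1Q-QF=\sum_{a=0}^{d-1}\big([B_1,A_2^a]+A_2^aN\big)\Pi_E(E^*)^a.$$
Here $[B_1,A_2^a]=\sum_{b<a}A_2^bCA_2^{a-1-b}$. The image of $B_1Q-QF$ therefore lies in
$$\sum_{b<d}A_2^b\,(C\mathfrak U+N\mathfrak U),$$
whose dimension is at most $4d/k=4/d$. Hence
$$\operatorname{rk}(Q^{-1}B_1Q-F)\le4/d. \tag{5.2}$$

**Closing the chains.** Changing the last column of $J_m$ turns it into the companion matrix of $\prod_{a=1}^m(x-a)$. This matrix is similar over $\mathbb R$ to $\operatorname{diag}(1,\dots,m)$. Taking the Kronecker product of the two similarities gives a real invertible $T$ with
$$\operatorname{rk}(E-TD_1T^{-1})\le1/d,\qquad \operatorname{rk}(F-TD_2T^{-1})\le1/k.$$

Put $S=KQT$. By (5.1) and (5.2),
$$\operatorname{rk}(A+uKEK^{-1}-SD_1S^{-1})\le2/d,\qquad \operatorname{rk}(B+tZ-SD_2S^{-1})\le5/d.$$
The choices of $t$ and $u$ finish the proof. □

## 6. Estimation of the canonical components.

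The element $S$ in Theorem 5.1 may be unbounded. We approximate it by one fixed polynomial, which can then be evaluated on matrices of any size.

**Proposition 6.1.** *Fix $0<\eta<1$ and choose $d,k,q$ as in Algorithm 1. There is an integer $L$ such that, for all $R\ge L$ and all contractions $A,B\in\mathbb F^{R\times R}$ with $\|[A,B]\|_F\le\sqrt R/L$, step 4 stops at some $\ell\le L$ with probability at least $0.99$.*

*Proof.* Suppose not. For each $n$ there are then contractions $A_n,B_n$ of size $R_n\ge n$, with $\|[A_n,B_n]\|_F\le\sqrt{R_n}/n$, for which all trials with $\ell\le n$ fail with probability greater than $0.01$. Pass to a subsequence along which the sizes increase and the joint $*$-moments of $A_n,B_n$ and the matrix units converge.

Wigner matrices are asymptotically free from bounded deterministic families with convergent moments [1, Thm. 5.4.5]. Also, $\|G\|\le3$ with probability tending to 1. By a diagonal argument we can therefore choose realizations $G_n$ in the failure events such that $\|G_n\|\le3$ and $G_n$ converges in joint moments to a semicircular element free from the other variables.

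Let $\mathfrak M$ be the tracial ultraproduct of the algebras $M_{R_n}(\mathbb C)$. It is the quotient of the bounded sequences by those whose normalized Frobenius norm tends to zero along a fixed free ultrafilter. Our sequences define elements $A,B,G$ with $[A,B]=0$, and a unital copy of $M_q(\mathbb C)$.

Let $\mathfrak N$ be the von Neumann algebra they generate. It is the tracial free product of a nontrivial algebra with the diffuse algebra generated by $G$. Such a free product is a $\mathrm{II}_1$ factor [28]. In the real case, entrywise conjugation fixes all the generators and supplies the conjugation required in section 4.

Apply Theorem 5.1 to obtain $S$ affiliated with $\mathfrak N$. Polynomials in the generators with coefficients in $\mathbb Q(i)$ are dense in $\mathfrak N$ for the trace 2-norm. By (F2), they approximate $S$ in measure. In the real case, averaging with the conjugate makes the coefficients rational. Thus $S$ is a limit in measure of values of the $f_j$.

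For fixed $j$, the matrix values of $f_j$ are uniformly bounded in $n$. For large $\ell$, the modification of singular values in step 4 therefore changes them by at most $1/\ell$ in norm. The modified matrices have inverses of norm at most $\ell$, so they define an invertible $S_{j\ell}\in\mathfrak M$.

Multiplication and inversion are continuous in measure in the affiliated algebra of $\mathfrak M$. Hence we can fix $j\le\ell$ such that
$$\Delta_1=A-S_{j\ell}D_1S_{j\ell}^{-1},\qquad \Delta_2=B-S_{j\ell}D_2S_{j\ell}^{-1}$$
are both $(2/d,7/d)$-small.

The common kernel of their small-rank parts has codimension at most $14/d$. On it, the form $\Delta_1^*\Delta_1+\Delta_2^*\Delta_2$ is at most $8/d^2<\eta^2$. The spectral projection of this element for $[\eta^2,\infty)$ thus has trace at most $14/d<\eta$.

Spectral distributions converge weakly along the ultrafilter. So for infinitely many $n\ge\ell$, the matrix $\Delta$ of trial $(j,\ell)$ has fewer than $\eta R_n$ singular values greater than $\eta$. This contradicts the choice of $G_n$. □

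*Proof of Theorems 2.2 and 2.3.* Take $\delta=1/L$ and $R_0=L$. A successful trial with $\ell\le L$ gives
$$X=SD_1S^{-1},\qquad Y=SD_2S^{-1},\qquad \operatorname{cond}S\le L^2.$$
The range of $P$ is the subspace required in Theorem 2.3.

For Theorem 2.2, take $\eta=\varepsilon^2/25$. The output tensor has slices $(P',XP',YP')$. We have $\operatorname{rank}(I-P)\le\eta R$ and $\|X\|,\|Y\|\le k\ell^2$. Hence $\|I-P'\|_F\le\sqrt{\eta R}$, and
$$\|A-XP'\|_F\le\|(A-X)P\|_F+\|A(I-P)\|_F+\frac{\|X(I-P)\|_F}{k\ell^2}\le3\sqrt{\eta R}.$$
The same bound holds for $B$. The total error is at most $\sqrt{19\eta R}\le\varepsilon\sqrt R$.

The first two factors have condition numbers at most $L^2$ and $kL^4$. Each term has norm at most $\sqrt3\,kL^2$. There are at most $L^2$ trials, and they involve only the fixed polynomials $f_1,\dots,f_L$. The operation count thus depends only on $\varepsilon$.

Finally, let $\mathbb F=\mathbb C$ and $R<R_0$. By the Motzkin–Taussky theorem [23], the compact set of commuting pairs of contractions is covered by finitely many open balls, of any prescribed radius, centered at simultaneously diagonalizable pairs. By compactness, the same balls contain every pair of contractions with a sufficiently small commutator. Decreasing $\delta$ and increasing $\kappa$ handles these finitely many sizes. □

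*Remark 2.* The third factor returned by Algorithm 1 does not depend on the data. The theorems concern the quality of the fit, and they do not assert that underlying components are recovered. Indeed, for large $R$ a small residual alone does not identify the third factor, even when the data have exact rank $R$.

## 7. Limits of the result.

### 7.1. Four slices.

Guralnick [17] showed by a dimension count that commuting triples need not be limits of simultaneously diagonalizable ones. We turn that count into a uniform distance bound.

**Theorem 7.1.** *There is $\varepsilon_0>0$ such that, for every sufficiently large multiple $R$ of 4, there are commuting complex contractions $M_2,M_3,M_4$ for which $(I,M_2,M_3,M_4)$ has distance at least $\varepsilon_0\sqrt R$ from every tensor of rank at most $R$.*

*Proof.* Write $R=4s$. For $s\times s$ blocks define
$$N(a,b,c,e)=\begin{pmatrix}0&a&b&c\\0&0&a&0\\0&0&0&0\\0&0&e&0\end{pmatrix}.$$
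The product $N(a,b,c,e)N(a',b',c',e')$ vanishes except for the block $aa'+ce'$ in position $(1,3)$. Hence
$$N_2=N(I,0,0,0),\qquad N_3=N(a,b,I+c,e),\qquad N_4=N(a',b',c',e')$$
commute when $e'=(I+c)^{-1}(a'a-aa'+c'e)$. This leaves seven free blocks.

For $s=1$, the matrix $N_2$ has Jordan blocks of sizes 3 and 1, so its commutant has dimension 6. Fix a complement $\mathcal Z\subset M_4(\mathbb C)$ of dimension 10. For $Z\in\mathcal Z\otimes M_s$ and $H\in M_4\otimes M_s$, put
$$M_j=\tfrac14(I+Z)N_j(I+Z)^{-1},\qquad \Gamma(x)=(I,M_2,M_3,M_4)\cdot(I+H).$$
Here every slice is multiplied by $I+H$, and $x$ lists the $7+10+16=33$ free blocks.

The derivative of $\Gamma$ at zero is a fixed injective linear map tensored with the identity on $M_s$. Indeed, the first slice determines $H$, the second then determines $Z$, and the last two determine the remaining blocks. The higher-order terms form a convergent noncommutative power series independent of $s$.

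There is therefore an absolute $r>0$ such that, on the set $\Omega$ where all blocks have norm at most $r$:

- the $M_j$ are contractions;
- $\|I+H\|\le2$;
- $\|x-y\|_F\le C\|\Gamma(x)-\Gamma(y)\|_F$.

Here and below, $C$ denotes absolute constants.

Let $\mathcal X$ be the closure of the tensors of rank at most $R$. It is the closure of the image of a cubic map in $p=32s^2+16s$ variables. It is thus irreducible, of dimension $m\le p$ and degree at most $3^p$, by Bézout's inequality [6, Chap. 8].

In a ball of radius $\rho$, the $2m$-dimensional volume of $\mathcal X$ is at most $\deg\mathcal X$ times that of a flat ball of the same dimension and radius. It is at least the flat volume if the center lies in $\mathcal X$ [8]. Consequently, for $\varepsilon<1$, the part of $\mathcal X$ within $C\sqrt s$ of zero has an $\varepsilon\sqrt s$-net with at most $(C/\varepsilon)^{2p}$ points.

Suppose every tensor $(I,M_2,M_3,M_4)$ above were within $\varepsilon\sqrt R$ of $\mathcal X$. Then $\Gamma(\Omega)$ would be within $2\varepsilon\sqrt R$ of $\mathcal X$. So $\Omega$ could be covered by $(C/\varepsilon)^{2p}$ Frobenius balls of radius $C\varepsilon\sqrt s$.

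Give $x$ independent complex Gaussian entries of variance $r^2/(9s)$. For large $s$, it lies in $\Omega$ with probability at least $1/2$. Bounding the Gaussian density by its maximum shows that each covering ball has probability at most $(C\varepsilon)^{66s^2}$. Since $2p\le65s^2$ for $s\ge32$, we obtain
$$\tfrac12\le(C^{131}\varepsilon)^{s^2}.$$
This is false for a sufficiently small absolute $\varepsilon$. □

Appending zero slices gives the same conclusion for any larger number of slices.

### 7.2. The noise tolerance.

We will use the following observation twice. Let $A,B$ be contractions, and let an $R$-term tensor $(\hat V_1,\hat V_2,\hat V_3)$ be within $e\le1/3$ of $(I,A,B)$. Then $\hat V_1$ is nonsingular, and $U^{(1)}$ diagonalizes both $X=\hat V_2\hat V_1^{-1}$ and $Y=\hat V_3\hat V_1^{-1}$. Moreover,
$$\|X-A\|,\ \|Y-B\|\le\frac{2e}{1-e}\le3e. \tag{7.1}$$

**Theorem 7.2.** *For every integer $g\ge1$ there are real contractions $A,B$ of size $R=2(g+1)^2$, with $\|[A,B]\|_F\le2^{-g}$, such that $(I,A,B)$ has distance at least $\sqrt R/(700g^3)$ from every complex tensor of rank at most $R$.*

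*Proof.* Consider functions $x:\{0,\dots,g\}^2\to\mathbb C^2$, with indices reduced modulo $g+1$. Put
$$\phi(i,j)=\max(g-i-j,0),\qquad \sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \sigma_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
Define
$$(2Ax)(i,j)=2^{\phi(i-1,j)-\phi(i,j)}x(i-1,j),$$
with an additional factor $\sigma_1$ when $i=0$. Define $2B$ likewise in the second coordinate, with $\sigma_2$ when $j=0$.

All weights are at most 2, so $A,B$ are contractions. The only nonzero block of their commutator is $2^{-g-2}[\sigma_1,\sigma_2]$, from site $(g,g)$ to site $(0,0)$. Its Frobenius norm is less than $2^{-g}$.

Suppose that $\max\|x(i,j)\|=1$, and that $2Ax-\lambda x$ and $2Bx-\mu x$ have norm at most $\gamma$ at every site. We claim that $\gamma\ge1/(18g)$. We may assume that $\gamma\le1/(10g)$ and, by symmetry, that $|\lambda|\ge|\mu|$.

For $j<g$, compare the two equations at $(i,j+1)$. The weight on $x(i,j)$ is at least 1, and it is at least the weight on $x(i-1,j+1)$. Therefore
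$$\|x(i,j)\|\le\|x(i-1,j+1)\|+2\gamma.$$
The maximum on the row $j=g$ is thus at least $1-2g\gamma$.

All weights along this row equal 1. Comparing maxima gives $\big||\lambda|-1\big|\le2\gamma$, so consecutive norms in the row differ by at most $3\gamma$. Hence $\xi=x(g,g)$ has norm at least $1-5g\gamma\ge1/2$. The column $i=g$ also has unit weights, and it now gives $\big||\mu|-1\big|\le2\gamma$.

Going once around the row and once around the column yields
$$\|(\sigma_1-\lambda^{g+1})\xi\|\le3g\gamma,\qquad \|(\sigma_2-\mu^{g+1})\xi\|\le3g\gamma.$$
Both powers have modulus at most 2. It follows that
$$1\le2\|\xi\|=\big\|[\sigma_1-\lambda^{g+1},\sigma_2-\mu^{g+1}]\,\xi\big\|\le18g\gamma,$$
which proves the claim.

If an $R$-term tensor is at distance $e\le1/3$, take for $x$ a common eigenvector of $X,Y$ in (7.1). Its Euclidean norm is at most $g+1$, so we may use $\gamma=6e(g+1)\le12ge$. Thus $e\ge1/(216g^2)$. Finally, $\sqrt R\le3g$. □

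### 7.3. The conditioning.

**Theorem 7.3.** *For every integer $g\ge1$ there are commuting real contractions $A,B$ of size $R=(g+1)(g+2)/2$ such that every complex $R$-term decomposition within $\sqrt R/(36g^2)$ of $(I,A,B)$ has $\operatorname{cond}U^{(1)}\ge2^{g-1}$.*

*Proof.* Use an orthonormal basis $e_{ij}$ with $i,j\ge0$ and $i+j\le g$. For $i+j<g$, let $Ae_{ij}=e_{i+1,j}$ and $Be_{ij}=e_{i,j+1}$. Let both vanish when $i+j=g$.

Write $v'$ for the part of a vector $v$ in degrees $i+j<g$. Between consecutive degrees, $aA+bB$ is bidiagonal with at most $g$ columns. Deleting one row gives a triangular matrix with the larger of $a,b$ on its diagonal. Inverting it shows that
$$\|(aA+bB)v\|\ge\frac{\max(|a|,|b|)}{g}\,\|v'\|.$$

Since $\sqrt R\le2g$, inequality (7.1) gives $\|X-A\|,\|Y-B\|\le\gamma=1/(6g)$. Let $v$ be a unit common eigenvector with eigenvalues $(\lambda,\mu)\ne(0,0)$. Applying the preceding bound to $\mu A-\lambda B$ gives $\|v'\|\le2g\gamma$. Hence
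$$|\lambda|\le\|Av\|+\gamma\le3g\gamma=\tfrac12.$$
Consequently $\|X^g\|\le2^{-g}\operatorname{cond}U^{(1)}$. On the other hand, $\|A^g\|=1$ and $\|X^g-A^g\|\le(1+\gamma)^g-1<1/2$. □

For small $\varepsilon$, any constants in Theorem 2.2 that work for all complex sizes must therefore satisfy
$$\delta(\varepsilon)\le\exp(-c\,\varepsilon^{-1/3}),\qquad \kappa(\varepsilon)\ge\exp(c\,\varepsilon^{-1/2})$$
for an absolute $c>0$. The last proof also shows that the polynomial eigenvector bound of [2] does not extend to commuting pairs.

## 8. Conclusion.

For complex tensors whose slices are the identity and two contractions, approximate consistency of the simultaneous EVD is equivalent to approximability by $R$ rank-1 terms, uniformly in $R$. At a fixed accuracy, the terms and the conditioning of the first two factors can be kept bounded. For large $R$, the same holds over the reals, and a fit can be found with a bounded number of matrix operations. The equivalence fails for four complex slices.

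Two questions remain open here. The first is to find explicit values of $\delta$ and $\kappa$, and to decide whether a single exponential in a power of $1/\varepsilon$ suffices. The second is Rosenthal's question in its original norm. Our matrices $X,Y$ may be large on a small subspace. The tensor model absorbs this through the factor $P'$, which is not available when the first slice must remain exactly $I$.
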